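\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\newtheorem{kor}[them]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\newtheorem{remark}[them]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\title{A Short Proof of the Signature Approximation Theorem for Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redmann and Werner showed that the output of a control-affine system with locally Lipschitz coefficients and one-sided linear growth is approximated by a linear map of a truncated signature, uniformly in time on a finite interval and uniformly over a compact set of $L^2$ controls. We give a short proof of this theorem. Uniform limits of linear signature functionals can be integrated against the control and inserted into continuous functions. Hence, they include all Picard iterates of the system, and therefore its state and output. The argument uses the product rule, the Weierstrass theorem in $\R^d$, Picard's estimate and a bound on the trajectories. It needs no uniqueness theorem for signatures, no continuity with respect to the control and no compact set of paths. It applies to every $L^1$-bounded set of controls whose trajectories stay in a common ball. For locally Lipschitz output maps, it also gives an explicit bound on the truncation order.
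\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, signatures, bilinear approximations, Picard iteration

\noindent\textbf{MSC classification:} 60L10, 93C10, 41A10

\section{Introduction}

Bilinear systems are far easier to analyze, to fit to data and to reduce than general nonlinear ones. Redmann and Werner \cite{RW} therefore replace a nonlinear control system by the bilinear system that generates the truncated signature of the control. Their method is justified by an approximation theorem, namely \cite[Theorem 3.10]{RW} with its extensions \cite[Corollaries 3.11 and 3.12]{RW}. The purpose of this note is to prove these statements in full by elementary means.

\subsection{Existing results and comparison to the present proof}

Bilinear approximation by means of the Stone--Weierstrass theorem goes back to Fliess \cite{Fliess} and Sussmann \cite{Sussmann}. For signatures, approximation uniformly in time is usually obtained by applying that theorem to stopped paths, see \cite{KLP,CPS} and \cite[Proposition 3.3]{BBHRN}. The proof in \cite{RW} is of this kind. It establishes the compactness of a set of stopped controls, approximates at the terminal time with a second time channel, and removes this channel by a recursion.

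One can shorten that proof by working directly with the pairs (time, control). Even then, besides the product formula for iterated integrals and a bound on the trajectories, three facts must be verified: the signature depends continuously on the pair, so does the solution, and two pairs with the same signature have the same output. The proof below needs none of the three. A single induction, Picard's estimate, takes their place, and the only approximation theorem used is the one for polynomials on a ball in $\R^d$. As a result, the controls only have to form a bounded set. This gain is not claimed as new, since it can also be reached through weaker topologies, compare \cite{Sussmann,CST}.

The ingredients of our proof are known. The product formula is the shuffle identity of Ree \cite{Ree}. Papavasiliou and Ladroue \cite[Lemma 3.3]{PL} showed that, for polynomial vector fields, Picard iterates are linear in the signature. Approximating one-forms by polynomials, in order to recover their integrals from the signature, is a standard step in uniqueness proofs, see \cite{LQ} and \cite[Lemma 4.1]{BGLY}. Closest in spirit is \cite[Remark 2.7]{VM}, where Picard iteration gives one solution map for all drivers of length at most $L$, within a theory built on the compact set of their signatures. Compared with that remark, we neither construct this set nor introduce a topology or a measure on it. Our contribution is the resulting short route: the iteration is run directly in the uniform closure of the iterated integrals, where its convergence already is the approximation theorem.

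\subsection{Framework and the argument in brief}

Fix $T>0$ and $x_0\in\R^d$, and consider
\begin{equation}\label{system}
 \dot x(t)=f_0(x(t))+f(x(t))u(t),\quad x(0)=x_0,\qquad y(t)=c(x(t)),\qquad t\in[0,T].
\end{equation}
Throughout, $f_0\colon\R^d\to\R^d$ and $f=(f_1,\dots,f_m)\colon\R^d\to\R^{d\times m}$ are locally Lipschitz, $c\colon\R^d\to\R^p$ is continuous, and $u\in L^1([0,T];\R^m)$. As in \cite{RW}, the system is assumed to have a unique absolutely continuous solution on $[0,T]$ for each control under consideration. We write $x(t;u)$ and $y(t;u)$ for the state and the output. The Euclidean norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

We look for a matrix $C$, independent of $t$ and $u$, with $y(t;u)\approx CS^N_{0,t}(\hat U)$, where $S^N_{0,t}(\hat U)$ is the truncated signature of $\hat U(t)=(t,\int_0^tu(s)^\top\mathrm ds)^\top$. Let $\cV$ be the set of scalar functions of $(t,u)$ that can be approximated in this way. We show that $\cV$ is stable under two operations: integration against the control and composition with a continuous function. A Picard step consists of exactly these operations. Since $\cV$ is closed, it contains the components of $x$, and then those of $c(x)$.

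\section{Iterated integrals and their products}\label{sec_found}

Let $\cK$ be a nonempty bounded subset of $L^1([0,T];\R^m)$. We put $u_0\equiv1$ and
\[
 w(t;u):=\sum_{i=0}^m\int_0^t|u_i(s)|\dd s,\qquad M:=\sup_{u\in\cK}w(T;u)<\infty .
\]
Let $\cB$ be the algebra of bounded functions $a\colon[0,T]\times\cK\to\R$ that are continuous in $t$, with the supremum norm $\|\cdot\|_\infty$. No regularity in $u$ is required. For $i=0,\dots,m$, define a linear operator $J_i$ on $\cB$ by
\[
 (J_ia)(t;u):=\int_0^ta(s;u)\,u_i(s)\dd s .
\]
It satisfies $\|J_ia\|_\infty\le M\|a\|_\infty$. On vector-valued functions, $J_i$ acts componentwise.

\begin{defi}[Signature]
The \emph{iterated integrals of order $k$} are the functions $J_{i_k}\cdots J_{i_1}1$ with $i_1,\dots,i_k\in\{0,\dots,m\}$. The only one of order $0$ is the constant $1$. Their values at $(t;u)$ form the \emph{signature} $S_{0,t}(\hat U)$. Those of order at most $N$ form the \emph{truncated signature} $S^N_{0,t}(\hat U)\in\R^n$, where $n=\sum_{k=0}^N(m+1)^k$. We denote the linear span of all iterated integrals by $\cA$, and its closure in $\cB$ by $\cV$.
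\end{defi}

This is the signature of \cite{RW}, written entry by entry. The elements of $\cA^p$ are precisely the functions $(t,u)\mapsto CS^N_{0,t}(\hat U)$ with $N\in\mathbb N$ and $C\in\R^{p\times n}$.

\begin{lem}[Shuffle identity]\label{lem_product}
The product of two iterated integrals of orders $k$ and $l$ is a sum of iterated integrals of order $k+l$. In particular, $\cA$ is an algebra.
\end{lem}

\begin{proof}
We use induction on $k+l$. There is nothing to prove if $k=0$ or $l=0$. Otherwise, the factors are $J_ia$ and $J_jb$, with iterated integrals $a$ and $b$ of orders $k-1$ and $l-1$. Both factors are absolutely continuous in $t$ and vanish at $t=0$, so the product rule gives
\[
 (J_ia)(J_jb)=J_i(a\cdot J_jb)+J_j(b\cdot J_ia).
\]
The induction hypothesis applies to $a\cdot J_jb$ and to $b\cdot J_ia$.
\end{proof}

\begin{remark}\label{rem_bilinear}
Since $\frac{\mathrm d}{\mathrm dt}J_ia=a\,u_i$, the vector $S(t)=S^N_{0,t}(\hat U)$ solves a bilinear system
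\[
 \dot S(t)=A_0S(t)+\sum_{i=1}^mA_iS(t)u_i(t),\qquad S(0)=(1,0,\dots,0)^\top,
\]
whose matrices depend only on $m$ and $N$. This is the universal bilinear model of \cite{RW}.
\end{remark}

\section{Signature approximations of the output}

\subsection{Bounded trajectories}

Growth conditions on the vector fields enter only through the following standard bound, compare \cite[Lemma 3.1]{RW}. Its short proof is given in Appendix \ref{app}.

\begin{lem}\label{lem_bound}
Suppose that there is a constant $\gamma\ge0$ such that one of the following holds:
\begin{itemize}
\item[(a)] $\|f_0(\xi)\|+\|f(\xi)\|_F\le\gamma(1+\|\xi\|)$ for all $\xi\in\R^d$, and $\cK$ is bounded in $L^1$;
\item[(b)] $2\langle\xi,f_0(\xi)\rangle+\|f(\xi)\|_F^2\le\gamma(1+\|\xi\|^2)$ for all $\xi\in\R^d$, and $\cK$ is bounded in $L^2$.
\end{itemize}
Then, $x$ is bounded on $[0,T]\times\cK$.
\end{lem}

\subsection{Universal approximation by Picard iteration}

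We first record the two stability properties of $\cV$.

\begin{lem}\label{lem_closed}
\begin{itemize}
\item[(i)] If $a\in\cV$, then $J_ia\in\cV$ for $i=0,\dots,m$.
\item[(ii)] If $z\in\cV^d$ and $\varphi\colon\R^d\to\R$ is continuous, then $\varphi(z)\in\cV$.
\end{itemize}
\end{lem}

\begin{proof}
The operator $J_i$ is bounded and maps $\cA$ into itself, which gives (i). By Lemma \ref{lem_product} and $\|ab\|_\infty\le\|a\|_\infty\|b\|_\infty$, the closure $\cV$ is an algebra containing $1$. Thus, (ii) holds for polynomials. The range of $z$ lies in a closed ball, on which $\varphi$ is a uniform limit of polynomials by the Weierstrass theorem. Since $\cV$ is closed, (ii) follows.
\end{proof}

\begin{them}[Universal approximation]\label{thm_main}
Let $f_0$ and $f$ be locally Lipschitz, and let $c$ be continuous. Suppose that $\cK$ is bounded in $L^1([0,T];\R^m)$ and that $\|x(t;u)\|\le\rho$ on $[0,T]\times\cK$ for some $\rho>0$. Then, for every $\varepsilon>0$, there are $N\in\mathbb N$ and $C\in\R^{p\times n}$ such that
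\begin{equation}\label{claim}
 \sup_{t\in[0,T]}\,\sup_{u\in\cK}\big\|y(t;u)-CS^N_{0,t}(\hat U)\big\|<\varepsilon .
\end{equation}
\end{them}

\begin{proof}
Let $\pi$ be the nearest-point projection onto the ball $B=\{\xi\in\R^d:\|\xi\|\le\rho\}$. As $\pi$ is $1$-Lipschitz, the maps $g_i:=f_i\circ\pi$, $i=0,\dots,m$, have a common Lipschitz constant $L$ on $\R^d$. The state stays in $B$, so $x\in\cB^d$ and $x=x_0+\sum_{i=0}^mJ_i\,g_i(x)$. Define
\[
 z_0:=0,\qquad z_{k+1}:=x_0+\sum_{i=0}^mJ_i\,g_i(z_k).
\]
By Lemma \ref{lem_closed}, every $z_k$ belongs to $\cV^d$. Fix $u\in\cK$ and omit it from the notation. We have $\|x(t)-z_0(t)\|\le\rho$ and
\[
 \|x(t)-z_{k+1}(t)\|\le L\int_0^t\|x(s)-z_k(s)\|\,\dot w(s)\dd s .
\]
Since $\int_0^tw^k\dot w\dd s=w(t)^{k+1}/(k+1)$, induction yields
\[
 \|x(t)-z_k(t)\|\le\rho\,\frac{(Lw(t))^k}{k!}\le\rho\,\frac{(LM)^k}{k!}.
\]
The last bound does not depend on $(t,u)$ and tends to zero. Hence, $x\in\cV^d$. Lemma \ref{lem_closed} (ii) now gives $y=c(x)\in\cV^p$, which is the assertion.
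\end{proof}

The results of Redmann and Werner are contained in the next statement.

\begin{kor}\label{cor_RW}
Let $f_0$ and $f$ be locally Lipschitz, and let $c$ be continuous. Under condition (a) or (b) of Lemma \ref{lem_bound}, for every $\varepsilon>0$ there are $N$ and $C$ satisfying \eqref{claim}. In particular, this holds if $\cK$ is compact in $L^2([0,T];\R^m)$ and the vector fields are globally Lipschitz or satisfy the one-sided growth inequality in (b).
\end{kor}

\begin{proof}
Compact subsets of $L^2$ are bounded in $L^2$, and bounded subsets of $L^2$ are bounded in $L^1$. Globally Lipschitz vector fields satisfy the inequality in (a). Now combine Lemma \ref{lem_bound} with Theorem \ref{thm_main}.
\end{proof}

The one-sided case of Corollary \ref{cor_RW} gives \cite[Corollary 3.12]{RW}. Let $\ell_i$ be the $i$th row of $C$, extended by zeros. Then,
\[
 \sup_{t\in[0,T]}\,\sup_{u\in\cK}\big|y_i(t;u)-\langle\ell_i,S_{0,t}(\hat U)\rangle\big|<\varepsilon ,
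\]
which gives \cite[Theorem 3.10]{RW} in the globally Lipschitz case and \cite[Corollary 3.11]{RW} in the one-sided case. By Remark \ref{rem_bilinear}, the approximation is the output of the universal bilinear system.

\begin{remark}
Both facts behind Lemma \ref{lem_closed} (ii) are inherent in Theorem \ref{thm_main}. For the system $\dot x=u$ with $x_0=0$, $T=1$ and constant controls from a ball, the theorem implies the Weierstrass theorem in $\R^d$. For the system in Remark \ref{rem_bilinear}, with the product of two coordinates as output, it says that products of iterated integrals lie in $\cV$.
\end{remark}

\begin{remark}
The auxiliary result \cite[Theorem 3.8]{RW} was not needed above. It approximates an arbitrary continuous functional on a compact set $\cK\subset L^q$, $q\ge1$, by the signature at time $T$. For completeness, we recall the usual argument. The moments
\[
 u\mapsto\int_0^Ts^ku_i(s)\dd s=k!\,(J_iJ_0^k1)(T;u)
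\]
are continuous on $\cK$ and separate its points. By the Stone--Weierstrass theorem, polynomials in these moments are dense in the continuous functions on $\cK$. By Lemma \ref{lem_product}, each such polynomial is a linear functional of $S_{0,T}(\hat U)$.
\end{remark}

\section{An explicit truncation order}

The proof of the approximation theorem is complete. As a by-product, we make it quantitative by running the same iteration with Bernstein polynomials. We keep the notation $B$, $\pi$, $g_i$ and $L$ from the proof of Theorem \ref{thm_main}.

\begin{prop}\label{prop_rate}
In the setting of Theorem \ref{thm_main}, let $c$ be Lipschitz on $B$ with constant $L_c$. Choose $r>0$ with $r\ge\|x_0\|+M\max_{0\le i\le m}\max_{\xi\in B}\|f_i(\xi)\|$. Then, for all integers $k\ge1$ and $\nu\ge2$, and for $N=(d\nu)^{k+1}$, there is a matrix $C\in\R^{p\times n}$ with
\[
 \sup_{t\in[0,T]}\,\sup_{u\in\cK}\big\|y(t;u)-CS^N_{0,t}(\hat U)\big\|
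 \le L_c\Big(\rho\,\frac{(LM)^k}{k!}+r\,\mathrm e^{LM}\sqrt{d/\nu}\Big).
\]
\end{prop}

\begin{proof}
Put $Q=[-r,r]^d$ and $\delta=r\sqrt{d/\nu}$. Given $\xi\in Q$, let $\Xi$ be the random vector with entries $-r+2r\beta_j/\nu$, where the $\beta_j$ are independent and binomially distributed with parameters $\nu$ and $(\xi_j+r)/(2r)$. Then, $\mathbb E\|\Xi-\xi\|^2\le\delta^2$. For a map $h$ on $Q$, the Bernstein polynomial $(Ph)(\xi):=\mathbb E\,h(\Xi)$ has total degree at most $d\nu$. On $Q$, it satisfies $\|Ph\|\le\sup_Q\|h\|$, and $\|Ph-h\|\le\Lambda\delta$ if $h$ is $\Lambda$-Lipschitz. Define
\[
 \zeta_0:=0,\qquad\zeta_{j+1}:=x_0+\sum_{i=0}^mJ_i\,(Pg_i)(\zeta_j).
\]
By induction and the choice of $r$, we have $\|\zeta_j\|\le r$, so each $\zeta_j$ takes values in $Q$.

By Lemma \ref{lem_product}, the components of $\zeta_j$ are linear combinations of iterated integrals of order at most $N_j$, where $N_0=0$ and $N_{j+1}=d\nu N_j+1$. As $d\nu\ge2$, we have $N_k\le(d\nu)^k$. Therefore, $(P(c\circ\pi))(\zeta_k)=CS^N_{0,t}(\hat U)$ for some matrix $C$.

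For fixed $u\in\cK$, we have
\[
 \|x(t)-\zeta_{j+1}(t)\|\le L\int_0^t\big(\|x(s)-\zeta_j(s)\|+\delta\big)\,\dot w(s)\dd s ,
\]
and induction gives
\[
 \|x(t)-\zeta_j(t)\|\le\rho\,\frac{(Lw(t))^j}{j!}+\delta\big(\mathrm e^{Lw(t)}-1\big).
\]
The claim follows from $\|c(x)-(P(c\circ\pi))(\zeta_k)\|\le L_c(\|x-\zeta_k\|+\delta)$.
\end{proof}

As $\varepsilon\to0$, we can choose $k=O(\log(1/\varepsilon))$ and $\nu=O(\varepsilon^{-2})$. Under the assumptions of Proposition \ref{prop_rate}, accuracy $\varepsilon$ is thus reached with $N\le\exp\{O(\log^2(1/\varepsilon))\}$. The constants depend on the system, including its dimension, and on $M$ and $\rho$. We do not claim that this bound is sharp.

\appendix

\section{Proof of Lemma \ref{lem_bound}}\label{app}

Fix $u\in\cK$ and set $v=1+\|x\|^2$, so that $\dot v=2\langle x,f_0(x)\rangle+2\langle x,f(x)u\rangle$ almost everywhere. In case (a),
\[
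 \dot v\le2\gamma\|x\|(1+\|x\|)(1+\|u\|)\le3\gamma(1+\|u\|)\,v .
\]
In case (b), the inequality $2\langle x,f(x)u\rangle\le\|f(x)\|_F^2+\|x\|^2\|u\|^2$ gives
\[
 \dot v\le(\gamma+\|u\|^2)\,v .
\]
Dividing by $v$ and integrating, we find that $\log v(t)-\log v(0)$ is at most $3\gamma(T+\|u\|_{L^1})$ in case (a), and at most $\gamma T+\|u\|_{L^2}^2$ in case (b). In each case, the bound is uniform over $[0,T]\times\cK$. \qed

\medskip
The same estimate rules out the blow-up of local solutions. Under (a) or (b), the standing assumption of global solvability is therefore automatic.

\end{document}
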